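# The Power of Preemption for Average Completion Time on Identical Parallel Machines Is Less Than 1.65

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much preemption can help when $n$ jobs with release dates are scheduled on $m$ identical parallel machines to minimize their (unweighted) average completion time. We prove that, for every $m$, the optimal nonpreemptive value is at most
$$1+\frac{2}{2e+\sqrt e-4}<1.6483$$
times the optimal preemptive value, even when preempted jobs may change machines. This improves the bound of $\frac73$ of Phillips, Schulz, Shmoys, Stein and Wein and the later bound of $2$ of Schulz and Skutella. We also give one-machine instances on which the ratio approaches $\frac{167}{120}$, improving Lai's lower bound of $\frac{18}{13}$.

## 1 Introduction

Preemptive schedules are a standard relaxation of nonpreemptive ones, and the worst-case ratio between the two optima is called the *power of preemption*. In this note we bound this ratio for the problem $P|r_j|\sum C_j$. There are $m$ identical machines and a set of jobs $\mathcal J=\{1,\dots,n\}$. Job $j$ has a processing time $p_j>0$ and a release date $r_j\ge 0$. We write $C_j^S$ for its completion time in a schedule $S$, and the objective is $C^S=\sum_j C_j^S$. A nonpreemptive schedule runs each job in one piece. A preemptive schedule may interrupt a job and resume it on any machine, but may not run it on two machines at once.

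Phillips, Stein and Wein [8] bounded the ratio by $3-\frac1m$. Phillips, Schulz, Shmoys, Stein and Wein [7] improved this to $\frac73$, and reported a lower bound of $\frac{18}{13}$ due to Lai. Randomized rounding, as analyzed by Schulz and Skutella [9], gives an upper bound of $2$. Further bounds follow from on-line algorithms that are analyzed against preemptive relaxations. The ratio of Correa and Wagner [3] is below $2$ for each $m$, but tends to $2$ as $m$ grows. The ratio of Sitters [10] tends to about $1.791$. For a single machine, Chekuri, Motwani, Natarajan and Stein [2] obtained $\frac e{e-1}\approx1.582$, and Epstein and Levin [4] showed that this is tight when jobs have weights. Since the nonpreemptive problem has a polynomial-time approximation scheme [1], the remaining question concerns the structure of optimal schedules, not their approximability.

Throughout, let
$$c=\frac{2}{2e+\sqrt e-4}=0.6482\ldots$$
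We narrow the gap from both sides.

- For every $m$, we convert any preemptive schedule $P$ into a random nonpreemptive schedule $N$ with $\mathbf E[C^N]\le(1+c)\,C^P$. In fact, if the sorted completion times are cut into blocks of $m$, starting from the largest, then this guarantee holds for every block separately.

- We give five-job instances on one machine whose ratio tends to $\frac{167}{120}>\frac{18}{13}$.

To our knowledge, the upper bound improves on the published bounds for every $m\ge2$. For $m=1$ the bound of [2] remains stronger. Our proof needs the objective to be unweighted, and the exact value of the ratio remains open.

We build on two earlier ideas. The first is to order jobs by their *$\alpha$-points*, the moments at which a fraction $\alpha$ of each job has been processed [6, 8]. Nonuniform random choices of $\alpha$ appear in [2], and independent choices for different jobs appear in [5, 9]. The second is the observation in [7] that the $m$ largest completion times of a preemptive schedule sum to at least its total processing time. Lemma 3.1(a) below extends this observation to every block.

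There are two obstacles to using the one-machine analysis on parallel machines. First, a job-by-job bound makes a long job pay both for its own postponement and for the average delay on the other machines. We avoid this by comparing whole blocks, and by reserving machines for the earlier blocks. Second, a job that runs early may delay a long job, which cannot catch up later by using two machines. We control this loss by averaging two bounds on the idle time and exploiting the independence of the random choices.

Section 2 describes an algorithm, RESERVE, that builds a schedule from an assignment of jobs to classes, and establishes properties that hold for every valid assignment. Section 3.1 derives the classes from a preemptive schedule and proves the upper bound. Section 3.2 proves the lower bound.

## 2 The Algorithm RESERVE

We write $x^+=\max\{x,0\}$, and take all processing intervals to be closed on the left and open on the right. Let $Q=\lceil n/m\rceil$, let $n_0=0$, and let $n_k=n-(Q-k)m$ for $k=1,\dots,Q$. If $C^S_{(1)}\le\dots\le C^S_{(n)}$ are the sorted completion times of a schedule $S$, then the value of its $k$th *block* is
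$$\Lambda_k^S=\sum_{i=n_{k-1}+1}^{n_k}C^S_{(i)} .$$
Let $D^S(t)$ be the number of jobs completed by time $t$, and for $k=0,\dots,Q$ put
$$w_k^S(t)=\min\{m,\,(n_k-D^S(t))^+\}.$$
For $k\ge1$, this is the number of completion times in block $k$ that exceed $t$. Hence
$$C^S=\sum_{k=1}^Q\Lambda_k^S,\qquad \Lambda_k^S=\int_0^\infty w_k^S(t)\,dt. \tag{1}$$

The algorithm RESERVE (Figure 1) receives a *class* $s_j\in\{1,\dots,Q\}$ for each job $j$. Let $\mathcal B_k=\{j:s_j\le k\}$, so that $\mathcal B_0=\emptyset$. The assignment is *valid* if $|\mathcal B_k|\ge n_k$ for all $k$.

As the schedule $N$ is built, let $b_k$ be the number of running jobs in $\mathcal B_k$, and let $o_k$ be the number of running jobs outside $\mathcal B_k$. An index $k\in\{0,\dots,Q-1\}$ is *tight* if $o_k+w_k^N=m$. In effect, $w_k^N$ machines are withheld from the jobs outside $\mathcal B_k$. The index $0$ is tight exactly when all machines are busy.

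> **Algorithm RESERVE**
>
> **Input:** A valid assignment of classes $s_1,\dots,s_n$.
>
> **Output:** A nonpreemptive schedule $N$.
>
> At each time when a job is released or completes:
>
> 1. Record all releases and completions that occur at this time.
> 2. Scan the released, unstarted jobs in order of index. When job $j$ is reached, start it on a free machine if no index $k<s_j$ is currently tight.

*Figure 1: The algorithm RESERVE*

Quantities at time $t$ are evaluated after any scan at that time. Let $\ell(t)$ be the smallest tight index at time $t$, with $\ell(t)=Q$ if there is none. Let $t_j$ be the start time of job $j$ in $N$.

**Lemma 2.1** *RESERVE produces a feasible schedule of all the jobs, and at every time $t$:*

(a) *$o_k(t)+w_k^N(t)\le m$ for $k=0,\dots,Q$;*

(b) *if $r_j\le t<t_j$, then $\ell(t)<s_j$.*

PROOF. Property (a) holds initially, and completions cannot violate it. Starting job $j$ increases $o_k$ by one for each $k<s_j$, and none of these indices is tight. Thus (a) is maintained. The case $k=0$ shows that at most $m$ jobs run at once.

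A released job $j$ that has not started was refused in the most recent scan, because some $k<s_j$ was tight. That index stays tight until the next release or completion. This proves (b).

Suppose that some job is never started. Consider a time after all releases and completions, and let $k$ be the smallest index with $n_k>D^N$. Nothing is running, so by validity $\mathcal B_k$ contains an unstarted job. For $i<k$ we have $o_i=w_i^N=0$, so no such $i$ is tight. This contradicts (b). ∎

The next lemma bounds the number of machines that are reserved for a block but are not working for it. Let $R_k(t)$ be the number of jobs of $\mathcal B_k$ released by time $t$.

**Lemma 2.2** *Let $1\le K\le Q$ and $h=\min\{K,\ell(t)\}$. Then*
$$w_K^N(t)-b_K(t)\le (n_h-R_h(t))^+ .$$

PROOF. If $h<K$, then $h$ is tight. Both $o_K+b_K$ and $o_h+b_h$ count all the running jobs, so Lemma 2.1(a) gives
$$w_K^N-b_K\le m-o_K-b_K=m-o_h-b_h=w_h^N-b_h .$$
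The inequality $w_K^N-b_K\le w_h^N-b_h$ is trivial if $h=K$.

By Lemma 2.1(b), every released job of $\mathcal B_h$ has started. Therefore $D^N+b_h\ge R_h$, and
$$w_h^N\le(n_h-R_h+b_h)^+\le(n_h-R_h)^++b_h .\qquad∎$$

We also need to know that the class of a job has no effect until that job starts.

**Lemma 2.3** *Consider two valid assignments that differ only in the class of job $j$, which is $s$ in the first and $s'>s$ in the second. Let $t(s)$ and $t(s')$ be the resulting start times of $j$. Then $t(s)\le t(s')$, and the two runs have the same value of $\ell(t)$ for every $t<t(s)$.*

PROOF. While $j$ is unstarted, its class does not enter any of the quantities $o_k$ or $w_k^N$. It is used only in the test for starting $j$. The runs therefore agree until one of them starts $j$. Whenever $j$ passes the test with class $s'$, it also passes with class $s$. ∎

## 3 Preemptive and Nonpreemptive Schedules

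### 3.1 The Upper Bound

Fix a preemptive schedule $P$, and number the jobs so that $C_1^P\le\dots\le C_n^P$. Let $A_j\subseteq[r_j,C_j^P)$ be the set of times at which $P$ processes $j$. Put $\mathcal J_0=\emptyset$ and $T_0=0$. For $k=1,\dots,Q$, put
$$\mathcal J_k=\{1,\dots,n_k\},\qquad T_k=C_{n_k}^P,\qquad I_k=[T_{k-1},T_k).$$
For $t\in I_k$, the value $w_k^P(t)$ is the number of jobs of $\mathcal J_k$ that are unfinished in $P$. At such a time, $w_i^P(t)=0$ for $i<k$ and $w_i^P(t)=m$ for $i>k$.

We first divide the work of $P$ into $Q$ *layers*, one for each block. For $t\in I_k$, let

- $u(t)$ be the number of jobs of $\mathcal J_k$ that are not yet released;
- $a(t)$ be the number of jobs of $\mathcal J_k$ that are running in $P$;
- $a'(t)$ be the number of other jobs that are running in $P$.

Define
$$\varphi(t)=\frac{u(t)}{u(t)+m-w_k^P(t)}$$
if $u(t)>0$, and $\varphi(t)=0$ otherwise. Then $0\le\varphi\le1$. Since $u$ and $w_k^P$ are nonincreasing on $I_k$, so is $\varphi$.

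On $I_k$ we have
$$u+a\le w_k^P,\qquad a+\varphi a'\le w_k^P,\qquad u+a+(1-\varphi)a'\le m. \tag{2}$$
The first inequality holds because $u$ and $a$ count disjoint sets of unfinished jobs of $\mathcal J_k$. For the other two, put $v=w_k^P-u\ge a$, and note that $\varphi\cdot(m-v)=u$ and $a'\le m-a$. Then
$$a+\varphi a'\le a+\varphi\cdot(m-a)\le v+\varphi\cdot(m-v)=w_k^P$$
and
$$(1-\varphi)a'\le(m-a)-\varphi\cdot(m-a)\le m-a-u .$$

Let $y_{ji}(t)$ be the rate at which the work of job $j$ is placed in layer $i$, defined as follows. For $t\in A_j\cap I_k$, set
$$y_{jk}(t)=1\ \text{ if } j\in\mathcal J_k,\qquad\quad y_{jk}(t)=\varphi(t),\ \ y_{j,k+1}(t)=1-\varphi(t)\ \text{ if } j\notin\mathcal J_k .$$
All other values are zero. Thus $\sum_i y_{ji}$ is the indicator function of $A_j$. Let
$$x_{ji}=\frac1{p_j}\int_0^\infty y_{ji}(t)\,dt,\qquad \eta_{jk}=\sum_{i=1}^k x_{ji}.$$
If $j\in\mathcal J_k$, then all of its work lies in layers $1,\dots,k$, so $\eta_{jk}=1$.

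**Lemma 3.1** *The layers have the following properties.*

(a) *For all $K$ and $t$, we have $\sum_j\sum_{i\le K}y_{ji}(t)\le w_K^P(t)$. Consequently, $\sum_j p_j\eta_{jK}\le\Lambda_K^P$.*

(b) *For every job $j$, all layers $i<k$, and every time $\tau$,*
$$x_{ji}\int_0^\tau y_{jk}(t)\,dt\ \le\ x_{jk}\int_0^\tau y_{ji}(t)\,dt .$$

PROOF. (a) For $t<T_{K-1}$, the sum is at most $m=w_K^P(t)$. On $I_K$ it equals $a+\varphi a'$, and (2) applies. For $t\ge T_K$ it is zero. Integrating and using (1) gives the second claim.

(b) We claim that
$$y_{jk}(t)\,y_{ji}(t')\le y_{ji}(t)\,y_{jk}(t')\qquad\text{whenever } t<t' .$$
The left side vanishes unless $k=i+1$, $j\notin\mathcal J_i$, and $t,t'\in A_j\cap I_i$. In that case the claim reads $(1-\varphi(t))\varphi(t')\le\varphi(t)(1-\varphi(t'))$, which holds because $\varphi(t')\le\varphi(t)$. Now integrate the claim over $t<\tau\le t'$, add $\int_0^\tau y_{ji}\cdot\int_0^\tau y_{jk}$ to both sides, and divide by $p_j$. ∎

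Let $N$ be the output of RESERVE for any assignment satisfying
$$\mathcal J_k\subseteq\mathcal B_k\qquad(k=1,\dots,Q). \tag{3}$$
Such an assignment is valid. Fix a block $K$. We say that layer $i\le K$ of job $j$ is *covered* at time $t$ if at least one of the following holds:

1. $i>\ell(t)$;
2. $s_j\le i$, and $j$ is running in $N$ at time $t$;
3. $s_j\le i$, and $t\ge\max\{t_j,T_{K-1}\}$.

Let $z_j(t)$ be the sum of $y_{ji}(t)$ over the covered layers $i\le K$ of job $j$.

**Lemma 3.2** *At every time $t$,*
$$w_K^N(t)-b_K(t)+\sum_j z_j(t)\le w_K^P(t).$$

PROOF. Write $\Delta=w_K^N(t)-b_K(t)$, $Z=\sum_jz_j(t)$, and $h=\min\{K,\ell(t)\}$. By Lemma 3.1(a), $Z\le w_K^P$, so we may assume that $\Delta>0$.

If $t\ge T_h$, then all the jobs of $\mathcal J_h$ are released, and (3) and Lemma 2.2 give $\Delta\le0$. Hence $t\in I_k$ for some $k\le h$. Only layers $k$ and $k+1$ receive work at time $t$.

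Suppose first that $k<h$. Then $k+1\le\ell(t)$ and $t<T_{K-1}$, so only condition 2 can contribute to $Z$. Thus $Z\le b_K$, and $\Delta+Z\le w_K^N\le m=w_K^P$.

Now suppose that $k=h$. Let $\sigma$ be the number of jobs of $\mathcal B_k\setminus\mathcal J_k$ that are running in $P$ at time $t$. These jobs are released, so $R_k\ge n_k-u+\sigma$. Since $\Delta>0$, Lemma 2.2 gives $\Delta\le u-\sigma$.

Because $k\le\ell(t)$, layer $k$ can be covered only for jobs in $\mathcal B_k$. It therefore contributes at most $a+\varphi\sigma$ to $Z$, and
$$\Delta+a+\varphi\sigma\le u+a .$$
If $K=k$, the first inequality of (2) completes the proof. If $K>k$, then layer $k+1$ contributes at most $(1-\varphi)a'$, and the last inequality of (2) gives $\Delta+Z\le m=w_K^P$. ∎

We next turn this into a bound with one term for each job. Define
$$q_j=\frac1{p_j}\sum_{i=1}^K\int_0^{t_j}y_{ji}(t)\,\mathbf 1[i>\ell(t)]\,dt,\qquad d_j=\frac1{p_j}\sum_{i=s_j}^K\int_{t_j}^\infty y_{ji}(t)\,dt .$$
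Thus $q_j$ measures work that $P$ performs on $j$ before $N$ starts it, in layers that are shut out by a tight index. The quantity $d_j$ measures work that $P$ performs afterwards, and it is zero if $s_j>K$. Put
$$X_j=\mathbf 1[s_j\le K]-\tfrac12q_j-\min\{\tfrac12,d_j\}.$$

**Lemma 3.3** *For every assignment satisfying (3),*
$$\Lambda_K^N\le\Lambda_K^P+\sum_jp_jX_j .$$

PROOF. Let
$$\gamma_j(t)=\begin{cases}\frac12z_j(t)+\frac12\,\mathbf 1[\,j\in\mathcal B_K\text{ and }j\text{ is running in }N\text{ at time }t\,]&\text{if }t<T_{K-1},\\[2pt] z_j(t)&\text{if }t\ge T_{K-1}.\end{cases}$$
For $t<T_{K-1}$ we have $w_K^N\le m=w_K^P$, and we average this inequality with Lemma 3.2. For later times we use Lemma 3.2 alone. In both cases,
$$w_K^N(t)\le w_K^P(t)+b_K(t)-\sum_j\gamma_j(t).$$
The integral of $b_K$ is $\sum_{j\in\mathcal B_K}p_j$. By (1), it suffices to show that
$$\int_0^{t_j}\gamma_j\ge\tfrac12p_jq_j\qquad\text{and}\qquad\int_{t_j}^\infty\gamma_j\ge p_j\min\{\tfrac12,d_j\}.$$

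The first inequality follows from $\gamma_j\ge\frac12z_j$ and condition 1. The second is trivial if $s_j>K$, so assume that $s_j\le K$.

If $C_j^N\le T_{K-1}$, then the indicator term of $\gamma_j$ alone contributes $\frac12p_j$. Otherwise, we claim that $\gamma_j(t)\ge\sum_{i=s_j}^Ky_{ji}(t)$ for every $t\ge t_j$. Before $T_{K-1}$ the job is running, so the claim follows from condition 2 and the fact that the sum is at most $1$. From $T_{K-1}$ on, it follows from condition 3. Integrating the claim gives at least $p_jd_j$. ∎

Choosing $\mathcal B_k=\mathcal J_k$ for all $k$ already gives $\Lambda_K^N\le2\Lambda_K^P$, by Lemmas 3.3 and 3.1(a). To improve on this we choose the classes at random, using the function
$$f(\alpha)=c\left(e^\alpha-(\alpha-\tfrac12)^+\,e^{\alpha-1/2}\right),\qquad0\le\alpha\le1 .$$

**Lemma 3.4** *The function $f$ is an increasing probability density on $[0,1]$. For every $\eta\in[0,1]$,*
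$$\int_0^\eta f(\alpha)\left(1-\min\{\tfrac12,\eta-\alpha\}\right)d\alpha=c\,\eta .$$

PROOF. The function $f$ is continuous, and it is positive and increasing on $[0,\frac12]$. For $\frac12<\alpha\le1$ its derivative is $ce^{\alpha-1/2}(\sqrt e-\alpha-\frac12)$, which is positive because $\sqrt e>\frac32$. Its integral $F(\eta)=\int_0^\eta f$ is
$$F(\eta)=\begin{cases}c\,(e^\eta-1)&\text{if }\eta\le\frac12,\\[2pt] c\left(e^\eta-2+(\frac32-\eta)e^{\eta-1/2}\right)&\text{if }\eta\ge\frac12.\end{cases}$$
In particular, $F(1)=c\,(e-2+\frac12\sqrt e)=1$.

Both sides of the claimed identity vanish at $\eta=0$. The derivative of the left side is
$$f(\eta)-F(\eta)+F\big((\eta-\tfrac12)^+\big),$$
and the formulas above show that this equals $c$. ∎

Draw $\alpha_1,\dots,\alpha_n\in(0,1]$ independently with density $f$, and set
$$s_j=\min\{k:\eta_{jk}\ge\alpha_j\}. \tag{4}$$
Since $\eta_{jk}=1$ for $j\in\mathcal J_k$, condition (3) always holds.

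The next lemma is the central step. A job that has to wait loses part of $d_j$. However, the congestion that makes it wait is also present when it draws a later class, and there it increases $q_j$. Since $f$ is increasing, the gain offsets the loss.

**Lemma 3.5** *If the classes are chosen by (4), then $\mathbf E[X_j]\le c\,\eta_{jK}$ for every job $j$.*

PROOF. Condition on the classes of all the other jobs. By independence, this does not change the distribution of $s_j$. We drop the subscript $j$. A layer with $x_i=0$ carries no work and is never chosen as the class, so all layer indices below are restricted to those with $x_i>0$.

Class $i$ has probability $\pi_i=\int_{\eta_{i-1}}^{\eta_i}f$. Since $f$ is increasing, $\pi_i/x_i$ is nondecreasing in $i$. Let $t(i)$ be the start time of the job when its class is $i$, and put
$$\theta_i=\frac1{p\,x_i}\int_0^{t(i)}y_i(t)\,dt\ \in[0,1].$$

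Suppose that the class is $s\le K$, and let
$$W=\frac1p\sum_{i=s}^K\int_0^{t(s)}y_i(t)\,dt .$$
Then $d=\eta_K-\eta_{s-1}-W$. Lemma 3.1(b) gives
$$W\le\theta_s\sum_{i=s}^Kx_i\le x_s+\theta_s\sum_{s<i\le K}x_i . \tag{5}$$

By Lemma 2.1(b), $\ell(t)<s$ at every time $t<t(s)$ at which $P$ processes the job. Hence all the work counted in $W$ is also counted in $q$.

Now let $i<s$. In the run with class $i$, we likewise have $\ell(t)<i$ at every time $t<t(i)$ at which $P$ processes the job. By Lemma 2.3, the same holds in the run with class $s$, and $t(i)\le t(s)$. So layer $i$ contributes at least $x_i\theta_i$ to $q$. Altogether,
$$q\ge W+\sum_{i<s}x_i\theta_i . \tag{6}$$

Let $\mu_s=\eta_{s-1}+\frac12x_s$. Using (6) and then (5), we obtain
$$\begin{aligned}\tfrac12q+\min\{\tfrac12,d\}&\ge\tfrac12\sum_{i<s}x_i\theta_i+\min\left\{\tfrac12,\ \eta_K-\eta_{s-1}-\tfrac12W\right\}\\&\ge\min\left\{\tfrac12,\ \eta_K-\mu_s\right\}+\tfrac12\Big(\sum_{i<s}x_i\theta_i-\theta_s\sum_{s<i\le K}x_i\Big).\end{aligned}\tag{7}$$

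Multiply (7) by $\pi_s$ and sum over $s\le K$. The expressions in parentheses contribute
$$\tfrac12\sum_{i<k\le K}\theta_i\,(\pi_kx_i-\pi_ix_k),$$
which is nonnegative because $\pi_k/x_k\ge\pi_i/x_i$.

It remains to bound the first term in the last line of (7). Given that the class is $s$, the variable $\alpha$ has an increasing density on $(\eta_{s-1},\eta_s]$, so its mean is at least the midpoint $\mu_s$. The function $\alpha\mapsto\min\{\frac12,\eta_K-\alpha\}$ is concave and nonincreasing. By Jensen's inequality,
$$\pi_s\min\{\tfrac12,\eta_K-\mu_s\}\ge\int_{\eta_{s-1}}^{\eta_s}f(\alpha)\min\{\tfrac12,\eta_K-\alpha\}\,d\alpha .$$

Finally, $X\le0$ whenever the class exceeds $K$. Therefore
$$\mathbf E[X]\le\int_0^{\eta_K}f(\alpha)\left(1-\min\{\tfrac12,\eta_K-\alpha\}\right)d\alpha=c\,\eta_K$$
by Lemma 3.4. ∎

Lemmas 3.3, 3.5 and 3.1(a) now give
$$\mathbf E[\Lambda_K^N]\le\Lambda_K^P+c\sum_jp_j\eta_{jK}\le(1+c)\,\Lambda_K^P .$$
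The distribution (4) does not depend on $K$, so by (1) we may sum over all the blocks. This proves our main result.

**Theorem 3.6** *Let $P$ be a preemptive schedule of jobs with release dates on any number of identical parallel machines. With the classes chosen by (4), RESERVE produces a nonpreemptive schedule $N$ such that $\mathbf E[\Lambda_K^N]\le(1+c)\Lambda_K^P$ for $K=1,\dots,Q$. In particular, there is a nonpreemptive schedule whose total completion time is at most*
$$\left(1+\frac2{2e+\sqrt e-4}\right)C^P<1.6483\;C^P .$$

### 3.2 The Lower Bound

Let $m=1$ and $0<\varepsilon\le1$, and consider the following five jobs. We call jobs 2, 3 and 4 *short*.

| job | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $r_j$ | $0$ | $12$ | $27$ | $47$ | $60$ |
| $p_j$ | $60$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $34$ |

A preemptive schedule can start job 1 at time $0$, interrupt it for each short job at that job's release date, and run job 5 last. Its total completion time is
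$$(86+3\varepsilon)+(60+3\varepsilon)+(94+3\varepsilon)=240+9\varepsilon .$$

**Lemma 3.7** *Every nonpreemptive schedule for this instance has total completion time at least $334$.*

PROOF. If job 5 precedes job 1, then these two jobs complete no earlier than $94$ and $154$. The short jobs contribute at least $86$, so the total is at least $334$.

Otherwise, suppose that exactly $i$ short jobs precede job 1, and let $(\tau_0,\tau_1,\tau_2,\tau_3)=(0,12,27,47)$. Those $i$ jobs contribute at least $\tau_1+\dots+\tau_i$, and job 1 starts no earlier than $\tau_i$. Job 1 and the remaining $3-i$ short jobs each complete no earlier than $\tau_i+60$. Job 5 completes no earlier than $\tau_i+94$. The total is therefore at least
$$\tau_1+\dots+\tau_i+(5-i)(\tau_i+60)+34 ,$$
which equals $334$ for each of $i=0,1,2,3$. ∎

Letting $\varepsilon$ tend to $0$, and combining the result with Theorem 3.6, we obtain the following.

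**Theorem 3.8** *Over all instances of $P|r_j|\sum C_j$, the supremum of the ratio of the optimal nonpreemptive value to the optimal preemptive value is at least $\frac{167}{120}>1.3916$ and at most $1+c<1.6483$.*

## References

[1] F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. In *Proceedings of the 40th Annual IEEE Symposium on Foundations of Computer Science*, pages 32–43, 1999.

[2] C. Chekuri, R. Motwani, B. Natarajan, and C. Stein. Approximation techniques for average completion time scheduling. *SIAM Journal on Computing*, 31:146–166, 2001.

[3] J. R. Correa and M. R. Wagner. LP-based online scheduling: from single to parallel machines. *Mathematical Programming*, 119:109–136, 2009.

[4] L. Epstein and A. Levin. The benefit of preemption for single machine scheduling so as to minimize total weighted completion time. *Operations Research Letters*, 44:772–774, 2016.

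[5] M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang. Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics*, 15:165–192, 2002.

[6] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22:513–544, 1997.

[7] C. A. Phillips, A. S. Schulz, D. B. Shmoys, C. Stein, and J. Wein. Improved bounds on relaxations of a parallel machine scheduling problem. *Journal of Combinatorial Optimization*, 1:413–426, 1998.

[8] C. Phillips, C. Stein, and J. Wein. Minimizing average completion time in the presence of release dates. *Mathematical Programming*, 82:199–223, 1998.

[9] A. S. Schulz and M. Skutella. Scheduling unrelated machines by randomized rounding. *SIAM Journal on Discrete Mathematics*, 15:450–469, 2002.

[10] R. Sitters. Efficient algorithms for average completion time scheduling. In *Integer Programming and Combinatorial Optimization*, volume 6080 of *Lecture Notes in Computer Science*, pages 411–423. Springer, 2010.
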